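# The Best Accuracy Each Agent Can Reach in Totally Asynchronous Block-Based Optimization with Pairwise Couplings

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to a universal factor in the exponent, how accurate each agent in a network can be under an arbitrary asynchronous schedule. Each agent owns a block of the decision variable, a strongly convex cost, and a convex constraint set. Neighbors share smooth convex pairwise couplings. For every network, schedule, agent, and time, the optimal worst-case relative error lies between $e^{-\Phi}$ and $2e^{-\Phi/12}$, where $\Phi$ is the value of an explicit convex program. The lower bound uses high-dimensional blocks. It covers linear-span algorithms with unlimited local computation, in which a link carries only the blocks of its two agents. The upper bound takes one local solve per time step if the schedule is known in advance, and exponential work otherwise. We also give a proximal heavy ball algorithm that does bounded work per step, knows nothing about the schedule, and attains the exponent $\Phi/(2\sqrt D)$ on networks of maximum degree $D$. For constant symmetric link delays on a connected network, we find the optimal exponential rate exactly.**

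## I. Introduction

Many problems in networked control, estimation, and learning are solved by assigning one block of the decision variable to each agent. The agents rarely work in step. Under *total asynchrony* [2, Chapter 6], [3], their computations and messages may be delayed without any bound.

Hustig-Schultz, Hendrickson, Hale, and Sanfelice [1] set out to accelerate constrained optimization in this setting. They gave a heavy ball algorithm whose error decays like $a^{\mathrm{ops}(k)}$, where $\mathrm{ops}(k)$ counts the cycles in which every agent computes and is heard by all of its neighbors. As they note, this guarantee is weaker than that of gradient descent. Other momentum laws have since been analyzed in terms of the same count [4], [5], and the linear case is studied in [6].

These results leave open how fast a totally asynchronous algorithm can be, and counting cycles cannot settle the matter. A synchronizer [7] already executes one round of any synchronous method per cycle. On the other hand, one slow link halts the count, however weak its coupling and however far it lies from the agent of interest.

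We identify the quantity that replaces the cycle count for problems with strongly convex local costs and smooth convex pairwise couplings. No diagonal dominance is required. Give every agent and every link a nondecreasing clock. Require that, in every causally consistent state,

$$\sum_{\text{links } e \text{ at } i} L_e\sinh^2(\text{clock of } i-\text{clock of } e)\le \mu_i ,$$

where $\mu_i$ is the strong convexity constant of agent $i$ and $L_e$ is the smoothness constant of link $e$. Let $\Phi_i(k)$ be the largest possible reading of the clock of agent $i$ at time $k$. Theorem 4.4 shows that the best worst-case relative error of that agent lies between $e^{-\Phi_i(k)}$ and $2e^{-\Phi_i(k)/12}$. This holds for every network, all constants $\mu_i,L_e$, and every schedule. The lower bound concerns the span algorithms of Definition 4.2 and blocks of large dimension. The upper bound needs either advance knowledge of the schedule or exponential work.

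We then give an explicit algorithm that needs neither. On networks of bounded degree, its exponent is within a constant factor of optimal for every agent and every schedule (Corollary 5.2). For constant symmetric delays on a connected network, it can be tuned to approach the exact optimal exponent (Theorem 5.3). That exponent is found by dividing each link's delay optimally between its two agents.

For a single common gradient delay, the optimal order of complexity is known [8], and a momentum method that never idles attains it up to logarithmic factors [9]. Accelerated methods for bounded delays appear in [10], [11]. The works closest to ours treat links individually. Even, Hendrikx, and Massoulié [12] obtain unaccelerated rates for consensus problems with known delay bounds on each link. Zhang and Jaillet [13] update dual blocks with prescribed periods and obtain bounds in terms of averages of the periods and of their squares. Lower bounds for synchronous networks are given in [14], [15], and bounds in terms of the depth and size of a dependency graph in [16]. To our knowledge, none of these gives matching bounds for each network and each schedule.

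Our proofs draw on consistent global states [17], exponential weights of Combes–Thomas type [18], hard functions built from convex hulls [19], and the conversion of orthogonality conditions into algorithms by duality [20]. The explicit algorithm combines Peaceman–Rachford splitting [21], [22] with wave variables [23], which were applied to asynchronous linear solvers in [24].

Section II collects notation and two lemmas, and Section III states the problem. Section IV proves the main theorem, Section V treats the explicit algorithm, and Section VI gives examples.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\Pi_X$ for the projection onto a closed convex set $X$, and $s_+:=\max\{s,0\}$. Inequalities between symmetric matrices are in the semidefinite order. Functions of such matrices act on their eigenvalues, and $\mathbf 1_t$ is the indicator function of $[t,\infty)$. We often use $\sinh(\lambda s)\le\lambda\sinh s$ for $\lambda\in[0,1]$ and $s\ge0$.

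The following facts are standard [25].

(F1) If $h$ is convex with $L$-Lipschitz gradient, then $\langle\nabla h(y)-\nabla h(y'),y-y'\rangle\ge|\nabla h(y)-\nabla h(y')|^2/L$. Its conjugate $h^*$ is $(1/L)$-strongly convex, and $z=\nabla h(y)$ if and only if $y\in\partial h^*(z)$.

(F2) If $h$ is closed, proper, and convex and $M+M^\top$ is positive definite, then $0\in\partial h(z)+Mz+b$ has exactly one solution. It is the limit of forward–backward steps of sufficiently small size.

(F3) For a nonempty closed convex set $C$, the function $\frac L2\operatorname{dist}(z,C)^2$ is convex and has the $L$-Lipschitz gradient $L(z-\Pi_C[z])$.

### B. Quadratic Forms and Chains of Projections

By a *form* in finitely many vector variables we mean a linear combination of their inner products.

*Lemma 2.1 (Multipliers):* Let $F,G_1,\dots,G_r$ be forms. Suppose that, in every Euclidean space, $F>0$ whenever all $G_l$ vanish and the variables are not all zero. Then $F+\sum_l c_lG_l$ is positive definite for some real $c_l$.

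*Proof:* Identify forms with symmetric matrices. If the affine space $F+\operatorname{span}\{G_l\}$ misses the open positive definite cone, separation gives a nonzero $Y\ge0$ with $\operatorname{tr}(G_lY)=0$ and $\operatorname{tr}(FY)\le0$. Vectors with Gram matrix $Y$ contradict the hypothesis. ∎

Next, let $\Delta_m$, for $m$ in a finite interval of integers, be mutually orthogonal projections that sum to $I$. For a sequence $\psi$, write $[\psi]:=\sum_m\psi(m)\Delta_m$. The matrix $S$ below need not commute with the $\Delta_m$.

*Lemma 2.2 (Interlaced chains):* Let $\underline\psi\le\overline\psi$ be nondecreasing sequences, and let $S$ be symmetric with

$$\mathbf 1_t([\underline\psi])\le\mathbf 1_t(S)\le\mathbf 1_t([\overline\psi])\qquad\text{for all }t\in\mathbb R. \tag{1}$$

If sequences $\psi,\delta$ satisfy $\psi-\delta\le\underline\psi$ and $\overline\psi\le\psi+\delta$, then, for every $x$,

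$$\big|e^{S}x-e^{-S}e^{2[\psi]}x\big|^2\le32\sum_m e^{2\psi(m)}\sinh^2(3\delta(m))\,|\Delta_mx|^2. \tag{2}$$

*Proof:* On a finite set, a nondecreasing function is a constant plus a nonnegative combination of the functions $\mathbf 1_t$. Hence (1) gives $h(S)\le h([\overline\psi])$ for nondecreasing $h$, and $h(S)\le h([\underline\psi])$ for nonincreasing $h$. It also shows that the range of $\Delta_m$ lies in the spectral subspace of $S$ for the interval $J_m$ with endpoints $\underline\psi(m)$ and $\overline\psi(m)$.

We divide the indices into groups. Let $m_1$ be the first index, let $c_q:=\overline\psi(m_q)$, and let $m_{q+1}$ be the first index at which $\underline\psi>c_q$. Group $q$ consists of the indices from $m_q$ up to, but not including, $m_{q+1}$. For $m$ in group $q$ we have $c_q\in J_m\subset(c_{q-1},c_{q+1}]$, where missing endpoints are infinite.

Let $x_q$ be the part of $x$ in group $q$, and put $z_q:=e^Sx_q-e^{-S}e^{2[\psi]}x_q$. Then $z_q$ lies in the spectral subspace of $S$ for $(c_{q-1},c_{q+1}]$. The $z_q$ with $q$ of equal parity are therefore orthogonal, and $|\sum_qz_q|^2\le2\sum_q|z_q|^2$.

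With $c:=c_q$, write

$$z_q=2e^c\sinh(S-c)\,x_q+e^ce^{-(S-c)}\big(I-e^{2([\psi]-c)}\big)x_q .$$

For the first term, split $\sinh^2(s-c)$ into its monotone parts $\sinh^2((s-c)_+)$ and $\sinh^2((c-s)_+)$. On the group,

$$\sinh^2(\overline\psi-c)+\sinh^2(c-\underline\psi)\le\sinh^2(2\delta),\qquad c\le\psi+\delta .$$

So the squared norm of the first term is at most $4\sum e^{2\psi}e^{2\delta}\sinh^2(2\delta)|\Delta_mx|^2$, summed over the group.

For the second term, use $e^{-2(S-c)}\le e^{2(c-[\underline\psi])}$. On the group, $c-\underline\psi\le2\delta$ and $|1-e^{2(\psi-c)}|\le2e^{\psi-c}\sinh\delta$. So its squared norm is at most $4\sum e^{2\psi}e^{4\delta}\sinh^2(\delta)|\Delta_mx|^2$.

Both $e^\delta\sinh2\delta$ and $e^{2\delta}\sinh\delta$ are at most $\sinh3\delta$. Thus $|z_q|^2\le16\sum e^{2\psi}\sinh^2(3\delta)|\Delta_mx|^2$, and (2) follows. ∎

## III. Problem Statement

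Agents $i\in\mathcal V$ communicate over a finite undirected graph with link set $\mathcal E$ and no isolated agent. The set of links at agent $i$ is $\mathcal E_i$. Agent $i$ owns a block $x_i\in\mathbb R^n$, and the agents solve

$$\min_{x_i\in X_i,\ i\in\mathcal V}\ f(x):=\sum_{i\in\mathcal V}f_i(x_i)+\sum_{e=\{i,j\}\in\mathcal E}f_e(x_i,x_j). \tag{3}$$

Agent $i$ has access to $f_i$, $X_i$, and every $f_e$ with $e\in\mathcal E_i$.

*Assumption 3.1 (Problem class):* Each $X_i$ is nonempty, closed, and convex. Each $f_i:\mathbb R^n\to\mathbb R$ is $\mu_i$-strongly convex with $\mu_i>0$. Each $f_e$ is convex and has an $L_e$-Lipschitz gradient with $L_e>0$.

This class contains every quadratic problem allowed in [1]; see Example 6.1. Let $g_i$ equal $f_i$ on $X_i$ and $+\infty$ elsewhere. Let $x^*$ be the minimizer, and put $p^*_{e,i}:=\nabla_if_e(x_i^*,x_j^*)$. Optimality means that $-\sum_{e\in\mathcal E_i}p^*_{e,i}\in\partial g_i(x_i^*)$.

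Algorithms start from zero, and the initial error $R$ is defined by

$$R^2:=\sum_i\mu_i|x_i^*|^2+\sum_{e}\sum_{i\in e}|p^*_{e,i}|^2/L_e .$$

A translation and a transfer of linear terms arrange that zero is feasible and $\nabla f_e(0)=0$. In that case $R^2\le2(f(0)-f(x^*))$.

*Problem 1:* Given the network, the constants $\mu_i$ and $L_e$, an asynchronous schedule, an agent $i$, and a time $k$, find the smallest worst-case value of $\sqrt{\mu_i}\,|\hat x_i(k)-x_i^*|/R$ that a block-based algorithm can guarantee for the agent's estimate $\hat x_i(k)$. $\triangle$

## IV. Optimal Accuracy on Every Schedule

### A. Modeling

*Definition 4.1 (Schedule):* A schedule gives, for each ordered pair of neighbors, a nondecreasing map $\tau^i_j$ from $\{-1,0,1,\dots\}$ to itself, with $\tau^i_j(-1)=-1$ and $\tau^i_j(k)<k$ for $k\ge0$. It is *totally asynchronous* if every $\tau^i_j(k)$ tends to infinity.

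At time $k$, agent $i$ can use what agent $j$ had computed by time $\tau^i_j(k)$. The value $-1$ means that nothing has arrived. Every agent computes at time $0$.

Asynchronous computation is included by holding the maps $\tau^i_j$ constant while agent $i$ is idle. Work assigned to an idle time uses no new information, so it can be done at the preceding computation.

*Definition 4.2 (Block-based algorithm):* Agent $i$ stores vectors, each labeled by its own block or by the block of a neighbor. Initially it stores only zero vectors. By time $k$ it may receive from neighbor $j$ any vectors labeled $i$ or $j$ that agent $j$ had stored by time $\tau^i_j(k)$. At each time it may apply the following operations to stored vectors as often as it likes.

(O1) Take linear combinations and limits of vectors with the same label.

(O2) Evaluate $\nabla f_i$ (if it exists), $\Pi_{X_i}$, or a proximal map of $g_i$ at a vector labeled $i$.

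(O3) For $e=\{i,j\}$ and vectors $z_i,z_j$ labeled $i,j$, evaluate $\nabla f_e(z_i,z_j)$, or minimize $f_e(y)+\rho_i|y_i-z_i|^2+\rho_j|y_j-z_j|^2$ with $\rho_i,\rho_j>0$.

The estimate $\hat x_i(k)$ is a stored vector labeled $i$.

This span model, in the spirit of [14], [15], includes the algorithms of [1], [4], [5] started at zero. It excludes forwarding the block of a third agent. Our lower bound allows the scalar coefficients to depend on anything. Our algorithms use coefficients that do not depend on the functions or the sets.

We write $\mathrm{Err}_i(k)$ for the infimum in Problem 1, with the worst case taken over all $n$ and all problems that satisfy Assumption 3.1 and have $R>0$.

### B. Main Result

Fix a time $k\ge0$. A *state* is a pair $(i,m)$ with $-1\le m\le k$. For $e=\{i,j\}$, a pair $c=(c_i,c_j)$ of times in this range is *consistent* if

$$c_j\ge\tau^i_j(c_i)\quad\text{and}\quad c_i\ge\tau^j_i(c_j).$$

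In words, neither agent has heard from the other's future. The consistent pairs form a set $\mathcal C_e$, which we order componentwise. It contains all pairs with $|c_i-c_j|\le1$ and all pairs $(m,\tau^i_j(m))$.

*Definition 4.3 (Clocks and reach):* Clocks are nondecreasing functions $\varphi_i:\{-1,\dots,k\}\to\mathbb R$ and $\varphi_e:\mathcal C_e\to\mathbb R$ with $\varphi_i(-1)=\varphi_e(-1,-1)=0$. Their *gaps* are

$$a_{e,i}(m):=\max\{|\varphi_i(m)-\varphi_e(c)|:\ c\in\mathcal C_e,\ c_i=m\}.$$

The clocks are *admissible* if every state $(i,m)$ satisfies

$$\sum_{e\in\mathcal E_i}L_e\sinh^2a_{e,i}(m)\le\mu_i . \tag{4}$$

The *reach* $\Phi_i(k)$ is the largest value of $\varphi_i(k)$ over admissible clocks.

The admissible clocks form a nonempty compact convex set, so the reach is the value of a finite convex program.

*Theorem 4.4: (Optimal accuracy) Fix a network and constants $\mu_i,L_e>0$, and consider problems satisfying Assumption 3.1. For every schedule, agent $i$, and time $k$,*

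$$e^{-\Phi_i(k)}\le\mathrm{Err}_i(k)\le2e^{-\Phi_i(k)/12}. \tag{5}$$

*More precisely:*

*(a) For each $\chi\in(0,e^{-\Phi_i(k)})$ there is a problem, in some finite dimension and with polytopes as constraint sets, on which every block-based algorithm has $\sqrt{\mu_i}|\hat x_i(k)-x_i^*|>\chi R>0$.*

*(b) The upper bound is met by an algorithm that depends on the schedule, $i$, and $k$. In it, each agent solves at most one strongly monotone inclusion per time step, involving only the data to which it has access.*

*(c) For each horizon $K$, one algorithm that does not know the schedule meets the upper bound for all schedules, all agents, and all $k\le K$. Its work may be exponential in $K$ and in the size of the network.*

### C. Proof of the Lower Bound

Denote the target state by $v_0=(i_0,k)$.

*Step 1: A cone of candidate problems.* A *mode* consists of a link $e$, an end $i\in e$, a pair $c\in\mathcal C_e$, and two real numbers $\xi,\zeta$. It is *attached* to the state $(i,c_i)$. A *configuration* consists of finitely many modes and a number $y_v\ge0$ for each state $v$. For $v=(i,m)$, $e\in\mathcal E_i$, and $c\in\mathcal C_e$, define

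$$r_{v,e}:=y_v-\sum_{\substack{\text{modes of }e\\ \text{attached to }v}}\xi^2,\qquad b_v:=\mu_iy_v+\sum_{\substack{\text{modes}\\ \text{attached to }v}}\xi\zeta,\qquad b_{e,c}:=\sum_{\substack{\text{modes of }e\\ \text{with pair }c}}\Big(\frac{\zeta^2}{L_e}-\xi\zeta\Big).$$

Let $\mathcal R$ be the sum of all $b_v$ and all $b_{e,c}$. Then $\mathcal R=\sum\mu_iy_v+\sum\zeta^2/L_e$.

Call the configuration *feasible* if

$$r_{v,e}=0,\qquad\sum_{m'\ge m}b_{(i,m')}\le0,\qquad\sum_{c\in U}b_{e,c}\le0 \tag{6}$$

for all $v$ and $e$, all $i$ and $0\le m\le k$, and all nonempty upward closed sets $U\subset\mathcal C_e$ that do not contain $(-1,-1)$.

*Step 2: Some feasible configuration has $\mu_{i_0}y_{v_0}>\chi^2\mathcal R$.* Suppose not. Map each configuration to the list of left sides in (6), followed by $\mu_{i_0}y_{v_0}-\chi^2\mathcal R$. Allow nonnegative slack to be added to the inequality entries and subtracted from the last entry. The resulting vectors form a convex cone, and this cone misses $(0,\dots,0,1)$.

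Separation gives multipliers $\pi_{v,e}\in\mathbb R$, $\alpha_{i,m}\ge0$, $\beta_{e,U}\ge0$, and $\lambda\ge0$, not all zero, such that every configuration satisfies

$$\lambda\mu_{i_0}y_{v_0}+\sum\pi_{v,e}r_{v,e}\le\sum A_vb_v+\sum B_{e,c}b_{e,c},$$

where

$$A_{(i,m)}:=\lambda\chi^2+\sum_{0\le m'\le m}\alpha_{i,m'},\qquad B_{e,c}:=\lambda\chi^2+\sum_{U\ni c}\beta_{e,U}.$$

A configuration with one nonzero $y_v$ and no modes gives

$$\sum_{e\in\mathcal E_i}\pi_{v,e}\le\mu_iA_v, \tag{7}$$

and at $v=v_0$ it gives the same bound with $A_v-\lambda$ in place of $A_v$. A configuration with a single mode gives $\pi_{v,e}\xi^2+(A_v-B_{e,c})\xi\zeta+B_{e,c}\zeta^2/L_e\ge0$ for $v=(i,c_i)$. Hence

$$\pi_{v,e}\ge0,\qquad L_e(A_v-B_{e,c})^2\le4\pi_{v,e}B_{e,c}. \tag{8}$$

By (7) and (8), $A_v=0$ if and only if $B_{e,c}=0$. The pairs $(m,m-1)$ are consistent, so they connect every state to a state at time $-1$. Thus $\lambda=0$ would force all multipliers to vanish. We may therefore scale so that $\lambda\chi^2=1$.

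Set $\varphi_i(m):=\frac12\log A_{(i,m)}$ and $\varphi_e(c):=\frac12\log B_{e,c}$. These are clocks, and

$$L_e\sinh^2\big(\varphi_i(c_i)-\varphi_e(c)\big)=\frac{L_e(A_v-B_{e,c})^2}{4A_vB_{e,c}}\le\frac{\pi_{v,e}}{A_v}.$$

By (7) they are admissible. But $A_{v_0}\ge\lambda=\chi^{-2}$, so $\varphi_{i_0}(k)>\Phi_{i_0}(k)$, which is a contradiction.

*Step 3: The problem.* Take the configuration from Step 2. Write the space of block $i$ as an orthogonal sum of spaces $H_{(i,m)}$, all of one dimension larger than the number of modes. Choose $x_v\in H_v$ with $|x_v|^2=y_v$.

Since $r_{v,e}=0$, we can choose, separately for each $e$, orthonormal vectors $u_\nu\in H_v$ such that $x_v=\sum_\nu\xi_\nu u_\nu$. Here $\nu$ runs over the modes of $e$ attached to $v$. Define

$$f_i(x):=\tfrac{\mu_i}2|x|^2,\qquad X_i:=\operatorname{conv}\Big\{\sum_{m'<m}x_{(i,m')}:\ 0\le m\le k+1\Big\}.$$

For $e=\{i,j\}$, regard each $u_\nu$ as a vector in the product of blocks $i$ and $j$. For each downward closed set $Z\subset\mathcal C_e$ containing $(-1,-1)$, put

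$$z_Z:=\sum_{\text{modes of }e\text{ with pair in }Z}(\xi_\nu-\zeta_\nu/L_e)\,u_\nu .$$

Let $C_e$ be the convex hull of the points $z_Z$, and let $f_e:=\frac{L_e}2\operatorname{dist}(\cdot,C_e)^2$. By (F3), Assumption 3.1 holds.

Put $x_i^*:=\sum_mx_{(i,m)}$, and put $p_e^*:=\sum_\nu\zeta_\nu u_\nu$, summed over the modes of $e$. Then $(x_i^*,x_j^*)-z_{\mathcal C_e}=p_e^*/L_e$, and (6) gives

$$\langle p_e^*,z_Z-z_{\mathcal C_e}\rangle=\sum_{c\notin Z}b_{e,c}\le0 .$$

So $z_{\mathcal C_e}$ is the projection of $(x_i^*,x_j^*)$ onto $C_e$, and $\nabla f_e(x_i^*,x_j^*)=p_e^*$. Again by (6),

$$\Big\langle\nabla_if(x^*),\ x_i^*-\sum_{m'<m}x_{(i,m')}\Big\rangle=\sum_{m'\ge m}b_{(i,m')}\le0 .$$

Hence $x^*$ is the minimizer, and $R^2=\mathcal R>0$.

*Step 4: What the agents can learn.* For $-1\le m\le k$, put $W^i_i(m):=\bigoplus_{m'<m}H_{(i,m')}$. For $e=\{i,j\}$, put

$$W^i_j(m):=W^j_j(\tau^i_j(m))+\operatorname{span}\{u_\nu:\ \nu\text{ is a mode of }e\text{ with end }j\text{ and }c_i<m\}.$$

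We show by induction that, at time $m\ge0$, the vectors of agent $i$ labeled $i$ and $j$ lie in $W^i_i(m)$ and $W^i_j(m)$, respectively. These subspaces grow with $m$ and are preserved by (O1). For every $c\in\mathcal C_e$, consistency gives

$$c_j<\tau^i_j(m)\ \Longrightarrow\ c_i<m. \tag{9}$$

Let $m':=\tau^i_j(m)$. Vectors received from $j$ lie in $W^j_j(m')\subset W^i_j(m)$ or in $W^j_i(m')$. The latter space is contained in $W^i_i(m)$ by (9).

The projection onto $W^i_i(m)$ maps $X_i$ into itself and does not increase $f_i$. It also does not increase the distance to any stored vector. The unique minimizers in (O2) therefore lie in $W^i_i(m)$. The map $\nabla f_i$ clearly preserves this space.

Let $P$ be the projection onto $W^i_i(m)\times W^i_j(m)$. For a mode of $e$, it fixes $u_\nu$ if $c_i<m$. Otherwise it annihilates $u_\nu$, by (9) and orthonormality. Thus $Pz_Z=z_{Z\cap\{c_i<m\}}$. It follows that $PC_e\subset C_e$ and $f_e(Pz)\le f_e(z)$ for all $z$. The same uniqueness argument, together with (F3), shows that (O3) preserves the subspaces.

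Consequently $\hat x_{i_0}(k)$ is orthogonal to $H_{v_0}$, and

$$\mu_{i_0}|\hat x_{i_0}(k)-x^*_{i_0}|^2\ge\mu_{i_0}y_{v_0}>\chi^2R^2 .$$

This proves (a). ∎

### D. Proof of the Upper Bound

Take any admissible clocks, and put $\psi:=\varphi/12$. We construct an algorithm with

$$\sqrt{\mu_i}\,|\hat x_i(k)-x_i^*|\le2e^{-\psi_i(k)}R\qquad\text{for all }i. \tag{10}$$

Optimal clocks then give (b).

*Step 1: Tasks and their order.* There are two kinds of tasks.

- Each time $m\ge0$ with $\psi_i(m)>\psi_i(m-1)$ gives an *agent task* $(i,m)$, of weight $e^{2\psi_i(m)}-e^{2\psi_i(m-1)}$.
- Each positive value $t$ of $\psi_e$ gives a *link task* $(e,t)$, of weight $e^{2t}-e^{2t^-}$. Here $t^-$ is the next smaller value of $\psi_e$.

An agent task has one *slot*, in block $i$. A link task has one slot in each of its two blocks. Slot $\sigma$ inherits the weight $\alpha_\sigma>0$ of its task. It will hold an input $y_\sigma$ and an output $z_\sigma$.

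For $e=\{i,j\}$, let $\underline\psi_{e,i}(m)$ and $\overline\psi_{e,i}(m)$ be the least and greatest values of $\psi_e(c)$ with $c_i=m$. The times consistent with $m$ form an interval whose endpoints are nondecreasing in $m$. So both sequences are nondecreasing. For the slot $\sigma$ of $(e,t)$ in block $i$, define

$$s(\sigma):=\min\{m:\overline\psi_{e,i}(m)\ge t\},\qquad r(\sigma):=\min\{m:\underline\psi_{e,i}(m)\ge t\},$$

with $\min\emptyset:=k+1$. For the slot of $(i,m)$, put $s=r=m$. In all cases $s\le r$ and $r\ge0$.

Let $\sigma$ and $\sigma'$ be the slots of $(e,t)$ in blocks $i$ and $j$, and suppose that $m:=r(\sigma)\le k$. Then $\psi_e(m,\tau^i_j(m))\ge t$, and hence

$$s(\sigma')\le\tau^i_j(r(\sigma)). \tag{11}$$

For slots in the same block, write $\omega\preceq\sigma$ if $r(\omega)\le s(\sigma)$, or if they belong to tasks $(e,t')$ and $(e,t)$ of one link with $t'\le t$. This relation is reflexive. It is transitive because $s\le r$ and both are nondecreasing in $t$.

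*Step 2: A conditional inequality.* Fix a block $i$. Treat $x$, the $p_e$ for $e\in\mathcal E_i$, and all $y_\sigma,z_\sigma$ of this block as free vectors. Put

$$(y^*_\sigma,z^*_\sigma,\lambda_\sigma):=\begin{cases}\big(-\sum_ep_e,\ x,\ \mu_i/2\big)&\text{for an agent slot,}\\ \big(x,\ p_e,\ 1/L_e\big)&\text{for a slot of link }e,\end{cases}$$

and define the form

$$F_i:=\mu_i|x|^2+2\sum_e\frac{|p_e|^2}{L_e}+\sum_\sigma\alpha_\sigma\Big(\lambda_\sigma|z^*_\sigma-z_\sigma|^2-\langle y^*_\sigma-y_\sigma,z^*_\sigma-z_\sigma\rangle\Big).$$

We claim that $F_i>0$ if the vectors are not all zero and

$$\langle y^*_\sigma-y_\sigma,y_\omega\rangle=\langle y^*_\sigma-y_\sigma,z_\omega\rangle=0\qquad\text{whenever }\omega\preceq\sigma. \tag{12}$$

Let $Q_\sigma$ project onto the span of the $y_\omega,z_\omega$ with $\omega\preceq\sigma$. For $-1\le m\le k$, let $P_m$ project onto the span of those with $r(\omega)\le m$. Set $P_{k+1}:=I$. Then $P_{-1}=0$ and

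$$P_{s(\sigma)}\le Q_\sigma\le P_{r(\sigma)}. \tag{13}$$

By (12), $y_\sigma=Q_\sigma y_\sigma^*$. The bracket in $F_i$ therefore equals

$$\lambda_\sigma|(I-Q_\sigma)z^*_\sigma|^2-\langle(I-Q_\sigma)y^*_\sigma,z^*_\sigma\rangle+\lambda_\sigma|Q_\sigma(z^*_\sigma-z_\sigma)|^2 .$$

Put $\Delta_m:=P_{m+1}-P_m$ for $-1\le m\le k$. Put $S_e:=\sum(t-t^-)(I-Q_\sigma)$, summed over the slots of link $e$. The projections $Q_\sigma$ of one link are nested, so

$$A:=I+\sum_{\text{agent slots}}\alpha_\sigma(I-Q_\sigma)=e^{2[\psi_i]},\qquad B_e:=I+\sum_{\text{slots of }e}\alpha_\sigma(I-Q_\sigma)=e^{2S_e}.$$

Collecting terms gives

$$F_i=\frac{\mu_i}2|x|^2+\sum_e\frac{|p_e|^2}{L_e}+\sum_\sigma\alpha_\sigma\lambda_\sigma|Q_\sigma(z^*_\sigma-z_\sigma)|^2+G, \tag{14}$$

where

$$\begin{aligned}G&:=\frac{\mu_i}2\langle x,Ax\rangle+\sum_e\Big(\frac{\langle p_e,B_ep_e\rangle}{L_e}+\langle p_e,(A-B_e)x\rangle\Big)\\ &\ge\frac{\mu_i}2\langle x,Ax\rangle-\sum_e\frac{L_e}4\big|e^{S_e}x-e^{-S_e}e^{2[\psi_i]}x\big|^2 .\end{aligned}$$

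The last line follows by completing the square in $p_e$.

Let $\sigma$ be the slot of $(e,t)$. At any threshold in $(t^-,t]$, the three projections in (1) for $\underline\psi_{e,i}$, $S_e$, and $\overline\psi_{e,i}$ are $I-P_{r(\sigma)}$, $I-Q_\sigma$, and $I-P_{s(\sigma)}$. At thresholds outside all such intervals, the three projections coincide. Thus (13) gives (1).

Lemma 2.2 now applies with $\delta=a_{e,i}/12$. Since $\sinh^2(3\delta)\le\frac1{16}\sinh^2a_{e,i}$, condition (4) yields

$$G\ge\frac12\sum_me^{2\psi_i(m)}\Big(\mu_i-\sum_eL_e\sinh^2a_{e,i}(m)\Big)|\Delta_mx|^2\ge0 .$$

If $F_i=0$, then (14) forces $x=p_e=0$ and then $z_\sigma=0$. Also $y_\sigma=Q_\sigma y^*_\sigma=0$. This proves the claim.

*Step 3: Coefficients.* By Lemma 2.1, there are scalar matrices $M',M''$, with nonzero $(\sigma,\omega)$ entries only where $\omega\preceq\sigma$, such that

$$F_i+\sum_\sigma\big\langle y^*_\sigma-y_\sigma,(M'y+M''z)_\sigma\big\rangle$$

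is positive definite. Finding them is a linear matrix inequality that involves neither the functions nor the sets.

Setting $x=p_e=z=0$ gives $-\langle y,M'y\rangle>0$ for $y\ne0$, so $M'$ is invertible. Its inverse is a polynomial in $M'$, and $\preceq$ is reflexive and transitive. Hence $M_i:=-(M')^{-1}M''$ has the same pattern of permitted entries. Moreover, $F_i$ is positive definite on the subspace

$$y_\sigma=\sum_{\omega\preceq\sigma}(M_i)_{\sigma\omega}z_\omega . \tag{15}$$

In particular, taking $x=p_e=0$,

$$\sum_\sigma\alpha_\sigma\big(\lambda_\sigma|z_\sigma|^2-\langle(M_iz)_\sigma,z_\sigma\rangle\big)>0\qquad\text{for }z\ne0. \tag{16}$$

*Step 4: The algorithm.* Impose (15) in every block, together with one relation for each task:

$$y_\sigma\in\partial g_i(z_\sigma)\quad\text{for }(i,m),\qquad (y_\sigma,y_{\sigma'})\in\partial f_e^*(z_\sigma,z_{\sigma'})\quad\text{for }(e,t). \tag{17}$$

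Multiply each relation by its weight. The functions $g_i$ and $f_e^*$ are $\lambda_\sigma$-strongly convex, so (16) and (F2) show that the whole system has exactly one solution. The same holds for any subset of the tasks when the other outputs are fixed.

At time $m$, agent $i$ solves the subsystem formed by the tasks whose slot in block $i$ has $r=m$. This takes only (O1)–(O3), by (F2) and because proximal maps of $f_e^*$ are obtained from those of $f_e$. The subsystem involves three kinds of outputs of other tasks:

1. Outputs in block $i$ with $r<m$. Agent $i$ found these earlier.
2. Outputs of earlier tasks on its own links. Agent $i$ also found these earlier.
3. Outputs $z_\omega$ in a neighbor's block $j$ with $r(\omega)\le s(\sigma')$, where $\sigma'$ is a slot of one of the tasks being solved. By (11), agent $j$ found these by time $\tau^i_j(m)$, so agent $i$ can receive them.

By induction on $m$ and uniqueness, every computed output agrees with the solution of the whole system. Tasks that nobody computes appear only in the analysis.

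*Step 5: The error.* Substitute $x=x_i^*$ and $p_e=p^*_{e,i}$ in $F_i$. By (15), $\sum_iF_i\ge0$. By (F1) and (17), the two brackets of each link task have a nonpositive sum. By strong convexity, the bracket of each agent task is at most $-\frac{\mu_i}2|z_\sigma-x_i^*|^2$. Therefore

$$\sum_i\mu_i\Big(|x_i^*|^2+\sum_{\text{agent slots of }i}\alpha_\sigma|z_\sigma-x_i^*|^2\Big)\le4R^2 .$$

For agent $i$, the weights inside the parentheses sum to $e^{2\psi_i(k)}$. Let $\hat x_i(k):=e^{-2\psi_i(k)}\sum\alpha_\sigma z_\sigma$, summed over its agent slots. Jensen's inequality gives (10), which proves (b).

*Step 6: Unknown schedules.* There are finitely many choices of a target $(i,k)$ with $k\le K$ and a schedule up to time $k$. Run the algorithms of (b) for all of these choices in parallel. In each copy, an agent executes its next stage as soon as the inputs of that stage are available.

The result of a copy does not depend on the actual timing, so every completed copy satisfies its own bound (10). Among the completed copies that target it, an agent reports the one with the best bound. The copy designed for the actual schedule is complete by time $k$. This proves (c). ∎

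## V. Asynchronous, Delay-Line Heavy Ball

### A. Modeling

If the gaps are held fixed, there is an explicit algorithm that needs no knowledge of the schedule. Choose $\eta>0$, $\varepsilon\in(0,1)$, and positive integers $\ell_{e,i}$ such that $a_{e,i}:=\eta\ell_{e,i}$ satisfies

$$\sum_{e\in\mathcal E_i}L_e\sinh^2a_{e,i}\le(1-\varepsilon)\mu_i . \tag{18}$$

Put $\ell_e:=\ell_{e,i}+\ell_{e,j}$ and $\rho^\pm_{e,i}:=L_e\exp(\pm a_{e,i})\sinh a_{e,i}$.

Each end of each link has an outgoing sequence $w^+_{e,i}(t)$ and an incoming sequence $w^-_{e,i}(t)$. The index $t$ counts steps and is unrelated to time. Set $w^+_{e,i}(t)=0$ for $t<0$, and $w^-_{e,i}(t)=0$ for $0\le t<\ell_{e,i}$.

Step $t\ge0$ of agent $i$ is

$$\begin{aligned}x_i(t)&:=\arg\min_{x\in X_i}\ f_i(x)+\sum_{e\in\mathcal E_i}\Big(\tfrac12\rho^-_{e,i}|x|^2+\langle w^-_{e,i}(t),x\rangle\Big),\\ w^+_{e,i}(t)&:=w^-_{e,i}(t)+(\rho^+_{e,i}+\rho^-_{e,i})\,x_i(t).\end{aligned} \tag{19}$$

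Step $t\ge0$ of link $e$ is

$$\begin{aligned}y&:=\arg\min_y\ f_e(y)+\sum_{i\in e}\Big(\tfrac12\rho^+_{e,i}|y_i|^2-\langle w^+_{e,i}(t-\ell_{e,i}),y_i\rangle\Big),\\ w^-_{e,i}(t+\ell_{e,i})&:=w^+_{e,i}(t-\ell_{e,i})-(\rho^+_{e,i}+\rho^-_{e,i})\,y_i\qquad(i\in e).\end{aligned} \tag{20}$$

Both agents of a link evaluate (20) for themselves.

---

**Algorithm 1** Asynchronous, Delay-Line Heavy Ball (agent $i$)

1. Set $t\leftarrow0$ and $\hat x_i\leftarrow0$.
2. At each computation, repeat the following while $w^+_{e,j}(t-\ell_e)$ is available for every $e=\{i,j\}\in\mathcal E_i$:
   - for each $e\in\mathcal E_i$ with $t\ge\ell_{e,i}$, obtain $w^-_{e,i}(t)$ from step $t-\ell_{e,i}$ of (20);
   - execute (19);
   - set $\hat x_i\leftarrow e^{-2\eta}\hat x_i+(1-e^{-2\eta})x_i(t)$ and $t\leftarrow t+1$.
3. After each computation, send the latest $2\ell_e$ values of $w^+_{e,i}$, with their indices, over each link $e$.

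---

The number of steps that agent $i$ has completed by time $k$ satisfies

$$T_i(-1)=0,\qquad T_i(k)=\min_{e=\{i,j\}\in\mathcal E_i}\big(T_j(\tau^i_j(k))+\ell_e\big). \tag{21}$$

The counters of neighbors never differ by more than $\ell_e$. So the newest message contains every value that its recipient still needs, and older messages may be lost. The work per computation is also bounded independently of the schedule. Projecting $\hat x_i$ onto $X_i$ gives a feasible estimate without increasing the error.

The name of the algorithm comes from a special case. Take unconstrained scalar blocks with $f_i(x)=\frac{\mu_i}2x^2-q_ix$ and $f_e=\frac{L_e}4(x_i-x_j)^2$. Let every $\ell_{e,i}=1$, with equality in (18) at $\varepsilon=0$. Then (20) reads $w^-_{e,i}(t)=-e^{-2\eta}w^+_{e,j}(t-2)$. Eliminating $w^\pm$ gives, for $t\ge4$,

$$x_i(t)=x_i(t-2)-\frac{1+\lambda}{\nabla^2_{ii}f}\nabla_if(x(t-2))+\lambda\big(x_i(t-2)-x_i(t-4)\big),\qquad\lambda=e^{-4\eta}.$$

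This is Polyak's method [26] with diagonal scaling.

### B. Convergence Rate of Algorithm 1

*Theorem 5.1: (Rate on every schedule) Under Assumption 3.1 and (18), Algorithm 1 satisfies*

$$\sqrt{\mu_i}\,|\hat x_i(k)-x_i^*|\le\varepsilon^{-1/2}e^{-\eta T_i(k)}R$$

*for every schedule, $i$, and $k$. In particular, it converges under total asynchrony.*

*Proof:* The sequences defined by (19) and (20) do not depend on the schedule. Dropping the subscripts $e,i$, put

$$W^\pm(t):=\frac{e^{2\eta t}\,|w^\pm(t)-(p^*\pm\rho^\pm x^*)|^2}{2(\rho^++\rho^-)}.$$

We have $\rho^++\rho^-=L\sinh2a$ and $\rho^+-\rho^-=2L\sinh^2a$. Hence, for all vectors $u$ and $v$,

$$\frac{|v+\rho^+u|^2-|v-\rho^-u|^2}{2(\rho^++\rho^-)}=\langle v,u\rangle+L\sinh^2a\,|u|^2,$$

$$\frac{e^{2a}|v-\rho^-u|^2-e^{-2a}|v+\rho^+u|^2}{2(\rho^++\rho^-)}=\frac{|v|^2}L-\langle v,u\rangle .$$

In (19), $w^\pm_{e,i}(t)=p_e\pm\rho^\pm_{e,i}x_i(t)$ for vectors $p_e$ with $-\sum_ep_e\in\partial g_i(x_i(t))$. The first identity, strong convexity, and (18) give

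$$\sum_{e\in\mathcal E_i}\big(W^+_{e,i}(t)-W^-_{e,i}(t)\big)\le-\varepsilon\mu_ie^{2\eta t}|x_i(t)-x_i^*|^2 .$$

In (20), the two values of $w^\pm$ are $\nabla_if_e(y)\pm\rho^\pm_{e,i}y_i$. The second identity and (F1) give

$$\sum_{i\in e}\big(W^-_{e,i}(t+\ell_{e,i})-W^+_{e,i}(t-\ell_{e,i})\big)\le0 .$$

Sum these inequalities over agents, links, and an initial range of $t$, and discard the nonnegative final terms. Only the initial terms remain. For one end of one link, they satisfy

$$(e^{2\eta}-1)\Big(\sum_{t=0}^{\ell-1}W^-(t)+\sum_{t=-\ell}^{-1}W^+(t)\Big)=\frac{|p^*|^2}L+L\sinh^2a\,|x^*|^2 .$$

Using (18) once more, we obtain

$$\varepsilon\sum_i\mu_i\Big(|x_i^*|^2+\sum_{t\ge0}\big(e^{2\eta(t+1)}-e^{2\eta t}\big)|x_i(t)-x_i^*|^2\Big)\le R^2 .$$

The estimate $\hat x_i(k)$ is the average, with these weights, of $0$ and the $x_i(t)$ with $t<T_i(k)$. Its total weight is $e^{2\eta T_i(k)}$, so Jensen's inequality gives the bound. Under total asynchrony, (21) implies that $T_i(k)\to\infty$. ∎

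*Corollary 5.2: (Near-optimality without knowing the schedule) Let the maximum degree be $D$, and put $b_{e,i}:=\operatorname{arsinh}\sqrt{\mu_i/L_e}$. Choose $a_{e,i}\in[b_{e,i}/(2\sqrt D),\,b_{e,i}/\sqrt{2D}]$, which is possible for small $\eta$. Under Assumption 3.1, for every schedule, agent, and time,*

$$\sqrt{\mu_i}\,|\hat x_i(k)-x_i^*|\le\sqrt2\,e^{-\Phi_i(k)/(2\sqrt D)}R .$$

*Proof:* Since $L_e\sinh^2a_{e,i}\le\mu_i/(2D)$, condition (18) holds with $\varepsilon=\frac12$. By (4), the gaps of any admissible clocks are at most $b_{e,i}$. So every link $e=\{i,j\}$ gives

$$\varphi_i(m)\le\varphi_j(\tau^i_j(m))+b_{e,i}+b_{e,j}.$$

Induction with (21) yields $\varphi_i(m)\le2\sqrt D\,\eta T_i(m)$, and Theorem 5.1 completes the proof. ∎

### C. The Exact Rate for Constant Delays

Suppose that $\tau^i_j(k)=\tau^j_i(k)=\max\{k-d_e,-1\}$ for integers $d_e\ge1$. Define

$$\theta^*:=\max\Big\{\theta:\ \exists\,a_{e,i}\ge0\text{ with }a_{e,i}+a_{e,j}\ge\theta d_e\ \ \forall e,\quad\sum_{e\in\mathcal E_i}L_e\sinh^2a_{e,i}\le\mu_i\ \ \forall i\Big\}. \tag{22}$$

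*Theorem 5.3: (Exact optimal exponent) Suppose that the network is connected and the delays are constant and symmetric. Then every agent satisfies*

$$\lim_{k\to\infty}-\tfrac1k\log\mathrm{Err}_i(k)=\theta^* .$$

*Algorithm 1, tuned to the delays, attains every exponent $\theta<\theta^*$. Moreover,*

$$\min\Big\{\frac1{\sqrt2\,\Theta},\frac1{\max_ed_e}\Big\}\le\theta^*\le\frac{\sqrt2}\Theta,\qquad\Theta^2:=\max_{\emptyset\ne S\subset\mathcal V}\frac{\sum_{e\subset S}L_ed_e^2}{\sum_{i\in S}\mu_i}. \tag{23}$$

*Proof:* Let $0<\theta<\theta^*$. Scale an optimal solution of (22) by $\theta/\theta^*$, and round it up to positive multiples of a small $\eta$. Then (18) holds for some $\varepsilon>0$, and $\eta\ell_e\ge\theta d_e$. Induction in (21) gives $\eta T_i(k)\ge\theta(k+1)$, so Theorem 5.1 gives the exponent $\theta$.

For the converse, fix an agent, take $k\ge\max_ed_e$, and take clocks attaining that agent's reach $\Phi$. The gaps are bounded, pairs with $|c_i-c_j|\le1$ are consistent, and the network is connected. Hence there is a constant $C$, independent of $k$, such that any two agent clocks differ by at most $C$ when read at most $\max_ed_e$ time steps apart.

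Let $e=\{i,j\}$ and $d:=d_e$. The pair $(m+d,m)$ is consistent, so

$$\varphi_i(m+d)-\varphi_j(m)\le a_{e,i}(m+d)+a_{e,j}(m).$$

Add the same inequality with $i$ and $j$ exchanged, and sum over $-1\le m\le k-d$. The left side telescopes to at least $2d(\Phi-2C)$. The right side is at most $2(k+2)(\bar a_{e,i}+\bar a_{e,j})$, where the bars denote averages over $-1\le m\le k$.

By convexity, these averages satisfy the second constraint in (22). Thus $\Phi\le\theta^*(k+2)+2C$, and the lower bound in (5) proves the limit.

To prove (23), sum the second constraint of (22) over $i\in S$. This gives $\frac12\theta^2\sum_{e\subset S}L_ed_e^2\le\sum_{i\in S}\mu_i$, which is the upper bound.

By the max-flow min-cut theorem, there are $\lambda_{e,i}\ge0$ with $\lambda_{e,i}+\lambda_{e,j}=1$ and $\sum_{e\in\mathcal E_i}\lambda_{e,i}L_ed_e^2\le\Theta^2\mu_i$. Let $\theta$ be the left side of (23), and put $a_{e,i}:=\lambda_{e,i}\theta d_e$. Since $\theta d_e\le1$, we have $\sinh^2a_{e,i}\le2\lambda_{e,i}\theta^2d_e^2$. So this choice is feasible in (22). ∎

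## VI. Examples

*Example 6.1 (Diagonally dominant quadratics):* Let $f(x)=\frac12x^\top Hx-q^\top x$, with scalar blocks, box constraints, and $\mu_i:=H_{ii}-\sum_{j\ne i}|H_{ij}|\ge\mu>0$. This has the form (3) with

$$f_i(x_i)=\tfrac{\mu_i}2x_i^2-q_ix_i,\qquad f_e=\tfrac12|H_{ij}|\big(x_i+\operatorname{sign}(H_{ij})x_j\big)^2,\qquad L_e=2|H_{ij}| .$$

Put $h:=\max_iH_{ii}$, take every $\ell_{e,i}=1$, and choose $\eta$ with $\sinh^2\eta=\mu/(4h)$. Then (18) holds with $\varepsilon=\frac12$, and (21) gives $T_i(k)\ge2\,\mathrm{ops}(k)$.

The bound of Theorem 5.1 therefore shrinks by the factor $e^{-2\eta}=1-\sqrt{\mu/h}+O(\mu/h)$ per cycle. The factor in [1, Theorem 4.5], which is stated in the maximum norm, exceeds $1-\mu/h$.

*Example 6.2 (A moving straggler):* Take a $D$-regular network with $\mu_i=\mu$, $L_e=L/D$, and $\kappa:=L/\mu$. Divide time into periods of length $P$, where $P^2\le\min\{D,\kappa\}$.

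In the period that starts at $qP$, one arbitrarily chosen agent is cut off. Its links have $\tau(m)=qP-1$ in both directions throughout the period, and all other links have $\tau(m)=m-1$. Only $O(1+k/P)$ cycles are completed by time $k$.

Put $\theta:=1/(4\sqrt\kappa)$ and $\varphi_i(m):=\theta(m+1)$, except that the agent that is cut off keeps the value $\theta(qP+1)$ during its period. Let $\varphi_e(c):=\min\{\varphi_i(c_i),\varphi_j(c_j)\}$. The gaps are then

$$a_{e,i}(m)=\big(\varphi_i(m)-\varphi_j(\tau^i_j(m))\big)_+ .$$

A gap is at most $\theta$ unless $j$ is cut off in the current or the previous period. In those cases it is at most $2\theta P\le\frac12$. Since $\sinh^2s\le1.1s^2$ on $[0,\frac12]$, the left side of (4) is at most $1.1L\theta^2(1+8P^2/D)<\mu$. Hence

$$\Phi_i(k)\ge\frac{k-P}{4\sqrt\kappa}\qquad\text{for every agent.}$$

By Theorem 4.4, the straggler costs only a constant factor relative to the synchronous exponent, which has order $1/\sqrt\kappa$. Even an accelerated bound based on $\mathrm{ops}(k)$ loses a factor of order $P$, and $P$ can be as large as $\sqrt\kappa$.

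## VII. Conclusion

For strongly convex block-based problems with smooth pairwise couplings, one convex program determines the best worst-case accuracy of each agent on each schedule, up to a factor of $12$ in the exponent. For constant symmetric delays on connected networks, we determined the exponent exactly.

The lower bound does not cover scalar blocks or algorithms that forward the blocks of third agents. We also do not know the best constant in (5), or whether a constant independent of the degree can be achieved with bounded work when the schedule is unknown.
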